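# Minimax Regret in Low-Rank Matching Bandits with Only the Total Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly selects a perfect matching of a bipartite graph with $N$ vertices per side. She observes a single number, the total weight of the matching plus noise of level $\sigma$. Without structure, the minimax regret is of order $\sigma N^{3/2}\sqrt T$. We prove that if the weight matrix has rank $r$, regret $\tilde O(r^{5/2}\sigma N\sqrt T+N^3)$ is achievable on every bipartite graph, with no assumption on gaps, incoherence or singular values. A lower bound of order $\sigma N\sqrt{rT}$ shows that the leading term is optimal in $N$, $T$ and $\sigma$, up to logarithms. The same rates hold in the monopartite rank-1 model.

## 1 Introduction

In a matching bandit, an agent selects at each step a matching of a graph whose weight matrix $W$ is unknown. Sentenac et al. (2021) showed that when $W$ has rank 1, the regret is governed by the number of vertices rather than the number of edges. Their method uses two features of their model. The outcome of every pair is observed, so two items can be compared against a common partner. The rank is 1, so these comparisons sort the items and determine the optimal matching.

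Both features can fail. A platform may measure only an aggregate, such as the daily output of a workforce or the throughput of a network. Compatibility may also depend on several traits, so that there is no order to learn. We ask whether a regret linear in the number of vertices survives the loss of both features, and we prove that it does.

There are two obstacles. First, a matching can be modified only along alternating cycles. Among near-optimal matchings these cycles may all be long, so individual edges cannot be isolated. Second, a small average estimation error does not control the value of the best matching. A rank-1 error can vanish on every edge outside one induced matching, and some dense graphs are unions of very large induced matchings (Alon et al., 2012).

### 1.1 Related work

The closest work is that of Sentenac et al. (2021). They obtain regret $O(N\log(N)\log(T)/\Delta_{\min})$ for rank 1 with semi-bandit feedback, where $\Delta_{\min}$ is the smallest reward gap. Gaudel and Rodet (2022) remove the factor $\log N$. Tang et al. (2026) apply matrix completion to low-rank matching markets and improve the regret when data are scarce. All three observe every matched pair.

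With only the total observed, the problem is a combinatorial bandit (Cesa-Bianchi and Lugosi, 2012) with at most $N!$ actions in dimension $N^2$. Phased elimination gives a leading term $\tilde O(\sigma N^{3/2}\sqrt T)$ (Lattimore and Szepesvári, 2020). Rejwan and Mansour (2020) recover individual means from totals with Hadamard designs, in the case where every subset of a given size is feasible.

Low-rank matrix bandits allow general action sets. For unit noise, Lu et al. (2021) obtain $\tilde O(\sqrt{rN^3T})$, which brings no gain here. Methods that first estimate the singular subspaces (Jun et al., 2019; Kang et al., 2022; Jang et al., 2024) depend on the smallest nonzero singular value. For actions of operator norm 1, the bound of Jang et al. is at best $N^{5/4}\sqrt T$ times a condition number. Rates linear in $N$ are known for balls and spheres (Lattimore and Hao, 2021; Huang et al., 2021). To our knowledge, no such rate was known for matchings with total-reward feedback, even at rank 1.

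Our proofs borrow loop erasure (Lawler, 1980), leverage sampling (Spielman and Srivastava, 2011), the container idea (Kleitman and Winston, 1982), determinant doubling (Abbasi-Yadkori et al., 2011), expander decomposition (Kannan et al., 2004) and interval intersection (Lepski, 1991).

### 1.2 Organization of the paper and contributions

Section 2 defines the model. Sections 3 and 4 develop two tools, and Section 5 derives the regret bounds. All proofs are in the appendices.

i) Every doubly stochastic matrix is the mean of a random permutation with large variance in every direction that row and column sums allow (Theorem 3.1). As a result, totals can replace edge observations.

ii) A low-rank matrix can be completed on most edges of an arbitrary graph with few queries per vertex, with an error that is small along every matching (Proposition 4.1).

iii) The main result is the regret bound $\tilde O(r^{5/2}\sigma N\sqrt T+N^3)$ (Theorem 5.1), with a lower bound matching its leading term at fixed rank (Theorem 5.2).

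iv) A random splitting argument transfers the bound to the monopartite rank-1 model (Theorem 5.4).

The results are statistical. The algorithm uses exhaustive search, and its logarithmic factors are not optimized.

## 2 Objectives and problem statement

**Graphs and weights.** In the bipartite case, the graph is known. It has $N\ge2$ rows, $N$ columns and edge set $\mathcal E$. The unknown matrix $W\in[0,1]^{N\times N}$ has rank at most $r\le N$. The set $\mathcal M$ of perfect matchings is nonempty, and we delete the edges that belong to none. In the monopartite case, the graph is complete on $2N$ vertices and $W=uu^\top$ with $u\in[0,1]^{2N}$.

**Noise model.** After selecting $m_t\in\mathcal M$, the agent observes only
$$Y_t=\langle m_t,W\rangle+\eta_t,\qquad \langle m,W\rangle=\sum_{e\in m}W_e .$$
Given the past and $m_t$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma\ge1$. The agent knows $r$, $\sigma$ and $T$.

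**Regret minimization.** Let $m^*$ be an optimal matching and $\mathcal B$ the convex hull of $\mathcal M$. For $Q\in\mathcal B$, set $\Delta(Q)=\langle m^*-Q,W\rangle$. The regret is $R(T)=\sum_{t\le T}\Delta(m_t)$.

**Potentials.** In the bipartite case, $\mathcal B$ is the set of doubly stochastic matrices supported on $\mathcal E$ (Birkhoff's theorem). Adding a *potential* $a_i+b_j$ to $W_{ij}$ does not change $\Delta$. Let $\mathcal T$ be the space of matrices supported on $\mathcal E$ with zero row and column sums, and define
$$\|E\|_P^2=\min_{a,b}\sum_{i,j}P_{ij}(E_{ij}-a_i-b_j)^2,\qquad \|h\|_{1/P}^2=\sum_{e:h_e\neq0}\frac{h_e^2}{P_e}.$$
By Cauchy–Schwarz, $|\langle h,E\rangle|\le\|h\|_{1/P}\|E\|_P$ for $h\in\mathcal T$ of finite norm.

**Constants and logarithms.** We write $c_{\mathfrak u}$ for positive universal constants. For the upper bounds we assume $T\ge\max(N^2,\sigma^2)$, since otherwise $R(T)\le NT$ suffices. Let $L=\lceil c_0\log T\rceil$, with $c_0$ a large universal constant. The notation $x\lesssim y$ means $x\le c_{\mathfrak u}L^{c_{\mathfrak u}}y$.

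A quantity is *moderate* if it lies between $(LT)^{-c}$ and $(LT)^c$ for a universal $c$ independent of $c_0$. Its logarithm is then an arbitrarily small fraction of $L$. An event holds *with high probability* (w.h.p.) if it fails with probability at most a moderate multiple of $e^{-L}$. For $c_0$ large, this is at most $1/T$.

## 3 Measuring edges through totals

Suppose the agent plays random matchings with mean $P$. Her expected regret depends only on $P$, but what she learns depends on the covariance. A poor choice is a mixture of a few matchings, which reveals only a few linear functionals of $W$. The following theorem provides a good choice for every $P$.

**Theorem 3.1.** *Let $P$ be an $N\times N$ doubly stochastic matrix with smallest positive entry $p_0$. There is a random permutation matrix $M$ with $\mathbb E[M]=P$ such that, for every matrix $E$,*
$$\operatorname{Var}\langle M,E\rangle\ \ge\ \frac{c_{\mathfrak u}\,\|E\|_P^2}{\log^2(2N)\log(2N/p_0)} .$$

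The construction extracts alternating cycles from a loop-erased random walk and superposes them as a Poisson process. It yields a procedure that estimates every contrast in $\mathcal T$ about as accurately as observing each edge would.

**Lemma 3.2.** *Let $P\in\mathcal B$ and let $t\ge1$ be moderate. The procedure $\mathrm{Probe}(P,t)$ has expected regret $\lesssim t\Delta(P)+N^3$. It returns $\tilde W$ such that, for each $h\in\mathcal T$ fixed before the call, w.h.p.*
$$|\langle h,\tilde W-W\rangle|\le\sigma\|h\|_{1/P}/\sqrt t .$$

Neither statement uses the rank. Both are proved in Appendix A.

## 4 Completion with few queries per vertex

We now isolate the estimation problem. Let $H$ be a bipartite graph, identified with its edge set, with at most $n\le 2N$ vertices per side and degrees at most $D\le n$. Let $\mathbb G=-\mathbb G$ be a finite set of reals whose cardinality and largest element are moderate. For $\rho\le N+2$, let $\mathcal F_\rho$ be the set of matrices $(\langle x_i,y_j\rangle)$ with $x_i,y_j\in\mathbb G^\rho$.

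Fix an unknown $A\in\mathcal F_\rho$ and a moderate $\epsilon>0$. A *$K$-query* is a subgraph $S\subseteq H$ with degrees at most $2K$. Its answer gives $A_e$ for every $e\in S$, up to an arbitrary error of at most $\epsilon\sqrt K$. This reflects the matching constraint: a vertex that divides its time among more partners measures each of them less accurately.

The algorithm fits a low-rank matrix and then samples edges to find its mistakes. Some mistakes lie in a small set of columns, and no matching can use many of those. The others can be enclosed in *containers*, which are small edge sets with short descriptions. Edges in containers are *deferred*, meaning that no guarantee is given for them.

> **Algorithm Sketch 1: Complete**
>
> For each scale $K$:
> 1. Fit a matrix of $\mathcal F_\rho$ to a random $K$-query.
> 2. Defer the rows where the fit is often wrong.
> 3. Sample mistakes, query edges between their endpoints, and defer containers that cover them.
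>
> Combine the fits across scales.

**Proposition 4.1.** *Complete makes $\lesssim1$ queries. It returns $\hat A$ and a deferred set $C\subseteq H$ such that w.h.p. $|C|\le3nD/L$ and*
$$\sum_{e\in H\setminus C}Q_e|\hat A_e-A_e|\ \lesssim\ \rho^{5/2}\epsilon\sqrt{n\|Q\|_1}$$
*for every nonnegative $Q$ on $H$ whose sum at each vertex is at most 1.*

The proof is in Appendix B.

## 5 Matching selection problem

### 5.1 Bipartite case

The algorithm keeps an estimate $\hat W$ and a precision $g$. Let $\hat\Delta(Q)=\max_{m\in\mathcal M}\langle m-Q,\hat W\rangle$ be the estimated gap. Each phase improves the estimate on
$$\mathcal K=\{Q\in\mathcal B:\hat\Delta(Q)\le3g\}.$$
It does so by running Complete on expanding subgraphs, where expansion allows each query to be embedded in a near-optimal point of $\mathcal B$.

> **Algorithm Sketch 2: Total-Elim**
>
> Set $\hat W=0$ and $g=N$. While $g>r^{5/2}\sigma N/\sqrt T$:
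> 1. Mark all edges as unsettled.
> 2. While at least $2LN$ edges are unsettled, extract an expanding subgraph of them. Run Complete on it, answering queries with Probe, and settle the edges that are not deferred.
> 3. Use one more call to Probe to merge the estimates into a new $\hat W$, and halve $g$.
>
> Play a maximizer of $\hat W$ until time $T$.

**Theorem 5.1 (upper bound).** *For every bipartite graph and every $W\in[0,1]^{N\times N}$ of rank at most $r$, Total-Elim satisfies*
$$\mathbb E[R(T)]\le c_{\mathfrak u}\big(r^{5/2}\sigma N\sqrt T+N^3\big)\log^{c_{\mathfrak u}}(3T).$$

**Theorem 5.2 (lower bound).** *Let the noise be Gaussian with variance $\sigma^2$, and let $1\le r\le N$. On the complete bipartite graph, every algorithm has an instance of rank at most $r$ with*
$$\mathbb E[R(T)]\ge\tfrac1{64}N\min\{T,\sigma\sqrt{rT}\}.$$
*The bound with $r=1$ also holds in the monopartite case.*

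Both theorems are proved in Appendix C. At fixed rank and for $T\ge\max(N^4/\sigma^2,\sigma^2)$, the minimax regret is therefore $\tilde\Theta(\sigma N\sqrt T)$. Taking $r=N$ in Theorem 5.2 shows that low rank saves a factor $\sqrt N$. For example, if each pair carries independent unit noise, then $\sigma=\sqrt N$ and the rate falls from $N^2\sqrt T$ to $N^{3/2}\sqrt T$.

Theorem 5.1 also covers unequal sides and matchings of a prescribed size, by adding dummy vertices of weight zero. It holds as well under semi-bandit feedback with independent $\sigma$-sub-Gaussian noise on each edge, because Lemma 3.2 then follows from empirical means.

### 5.2 Monopartite case

Given a matching, send one member of each pair to the left and the other to the right, using independent fair coins. We call the resulting complete bipartite graph a *random split* of the matching.

**Lemma 5.3.** *Let $W=uu^\top$, and let $m'$ be a best perfect matching in a random split of $m$. Then $\mathbb E[\Delta(m')]\le\Delta(m)/2$.*

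> **Algorithm Sketch 3: Total-Elim-Mono**
>
> Start from any matching $m^{(0)}$. For $k=1,2,\dots$:
> 1. Run Total-Elim with $r=1$ for $T_k=\lceil(3/2)^k\rceil$ steps on a random split of $m^{(k-1)}$.
> 2. Let $m^{(k)}$ be the matching played at a uniformly random one of these steps.

**Theorem 5.4.** *In the monopartite case, Total-Elim-Mono satisfies*
$$\mathbb E[R(T)]\le c_{\mathfrak u}(\sigma N\sqrt T+N^3)\log^{c_{\mathfrak u}}(3T).$$

The proofs are in Appendix D. We leave open the exact power of $r$, the optimal additive term, a polynomial-time algorithm, and monopartite graphs of higher rank.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.
- Cesa-Bianchi, N. and Lugosi, G. Combinatorial bandits. *J. Comput. Syst. Sci.*, 2012.
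- Gaudel, R. and Rodet, M. Unimodal mono-partite matching in a bandit setting. arXiv:2208.01511, 2022.
- Huang, B. et al. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- Jang, K., Zhang, C., and Jun, K.-S. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.
- Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.
- Kang, Y., Hsieh, C.-J., and Lee, T. C. M. Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*, 2022.
- Kannan, R., Vempala, S., and Vetta, A. On clusterings: good, bad and spectral. *J. ACM*, 2004.
- Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- Lattimore, T. and Hao, B. Bandit phase retrieval. *NeurIPS*, 2021.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
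- Lawler, G. A self-avoiding random walk. *Duke Math. J.*, 1980.
- Lepski, O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.
- Lu, Y., Meisami, A., and Tewari, A. Low-rank generalized linear bandit problems. *AISTATS*, 2021.
- Mohar, B. Isoperimetric numbers of graphs. *J. Combin. Theory B*, 1989.
- Rejwan, I. and Mansour, Y. Top-$k$ combinatorial bandits with full-bandit feedback. *ALT*, 2020.
- Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.
- Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- Tang, Z., Chen, W., and Xu, K. Match made with matrix completion: efficient learning under matching interference. arXiv:2601.06982, 2026.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

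## Appendix A: Probe algorithm

### A.1 Proof of Theorem 3.1

Draw a permutation matrix $m_0$ with mean $P$. It suffices to construct, given $m_0$, a random permutation with mean $(2m_0+P)/3$ and the stated variance. The construction will not depend on $E$.

Relabel the columns so that $m_0=I$. View $P$ as a Markov chain on $[N]$, for which the uniform distribution is stationary. A *circulation* is a nonnegative matrix $z$ with zero diagonal whose $i$-th row and $i$-th column have the same sum, called the *load* of $i$. Let $\bar z$ be $z$ minus the diagonal matrix of its loads. If all loads are at most 1, then $I+\bar z$ is doubly stochastic. The off-diagonal part $z_P$ of $P$ is a circulation, and $P=I+\bar z_P$.

Give the arc $(i,j)$ the weight $E_{ij}-E_{ii}$. Write $E(\cdot)$ for the total weight of a path or circulation, so that $E(z)=\langle\bar z,E\rangle$.

**Step 1: random circulations.** We define random simple paths $\Gamma_k$, possibly of length zero, whose start and end are each uniformly distributed. The path $\Gamma_0$ is one stationary step of the chain, a self-loop being a path of length zero.

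To obtain $\Gamma_{k+1}$, draw a copy of $\Gamma_k$, and then a second copy conditioned to start where the first ends. Concatenate them and erase loops. The erased arcs form a circulation $z_{k+1}$ with loads at most 2.

Identifying paths with their arc indicators, we have $2\mathbb E\Gamma_k=\mathbb E\Gamma_{k+1}+\mathbb Ez_{k+1}$ and $N\mathbb E\Gamma_0=z_P$. Set
$$k^*=\lceil\log_2(4N^3/p_0)\rceil,\qquad w(z)=\sum_{k=1}^{k^*}N2^{-k}\,\mathbb P(z_k=z).$$
Telescoping gives, entrywise,
$$\sum_zw(z)\,z\le z_P.\tag{1}$$

**Step 2: the circulations detect $E$.** Define
$$V_k=\min_{\phi\in\mathbb R^N}\mathbb E\big(E(\Gamma_k)+\phi(\mathrm{start})-\phi(\mathrm{end})\big)^2.$$
Then $NV_0\ge\|E\|_P^2$. With the optimal $\phi$ for $k=0$, each arc in the support of $P$ has squared adjusted weight at most $NV_0/p_0$. Hence $V_k\le N^3V_0/p_0$ for every $k$.

Fix any $\phi$. Let $X$ and $X'$ be the adjusted weights of the two concatenated copies of $\Gamma_k$, and let $v$ be their junction. Put $\psi(v)=\frac12\mathbb E[X-X'\mid v]$. Given $v$, the variables $X-\psi(v)$ and $X'+\psi(v)$ are independent with equal means, so their product has nonnegative expectation. Since both copies have the law of $\Gamma_k$,
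$$\begin{aligned}\mathbb E(X+X')^2&\ge\mathbb E\big(X-\psi(\mathrm{end})\big)^2+\mathbb E\big(X+\psi(\mathrm{start})\big)^2\\&\ge2\,\mathbb E\big(X+\tfrac12\psi(\mathrm{start})-\tfrac12\psi(\mathrm{end})\big)^2\ \ge\ 2V_k .\end{aligned}$$
Moreover, $X+X'$ equals the adjusted weight of $\Gamma_{k+1}$ plus $E(z_{k+1})$. Choosing $\phi$ optimal for $k+1$ gives
$$\sqrt{2V_k}\le\sqrt{V_{k+1}}+\sqrt{\mathbb E\,E(z_{k+1})^2}.$$
Multiply by $2^{-(k+1)/2}$ and sum over $0\le k<k^*$. As $2^{-k^*}V_{k^*}\le V_0/4$, we get
$$\tfrac12\sqrt{V_0}\le\sum_{k=1}^{k^*}\sqrt{2^{-k}\,\mathbb E\,E(z_k)^2}.$$
By Cauchy–Schwarz,
$$\|E\|_P^2\le4k^*\sum_zw(z)E(z)^2.\tag{2}$$

**Step 3: superposition.** Take $\xi_z$ copies of each $z$, where the $\xi_z$ are independent Poisson variables with means $w(z)$. Let $Z$ be the sum of all copies. By (1), the number of copies passing through a given vertex is Poisson with mean at most 1. It reaches $k$ with probability at most $e^{e-1-k}$. So, with $\ell=2\lceil\log(12N)\rceil$, all loads of $Z$ are at most $\ell-2$ with probability at least $1/2$.

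Let $\mathcal A$ be the event that all loads of $Z$ are at most $\ell$. The Poisson identity $\mathbb E[\xi F(\xi)]=\mathbb E[\xi]\,\mathbb E[F(\xi+1)]$ gives $\mathbb E[\xi_z\mathbf 1_{\mathcal A}]\ge w(z)/2$.

Assign each copy to $Z^+$ or $Z^-$ by a fair coin. By symmetry,
$$4\,\mathbb E[\mathbf 1_{\mathcal A}E(Z^+)^2]\ge\mathbb E\big[\mathbf 1_{\mathcal A}(E(Z^+)-E(Z^-))^2\big]=\sum_z\mathbb E[\xi_z\mathbf 1_{\mathcal A}]E(z)^2 .$$
The circulation $Y=\mathbf 1_{\mathcal A}Z^+/\ell$ has loads at most 1. By (1) and (2),
$$\mathbb EY\le z_P,\qquad \mathbb E\,E(Y)^2\ge\frac{\|E\|_P^2}{32k^*\ell^2}.$$

By Birkhoff's theorem, we can draw a permutation $M_1$ with conditional mean $I+\bar Y$, and a permutation $M_2$ with mean $I+\bar z_P-\mathbb E\bar Y$. Let $M$ be one of $I,M_1,M_2$, chosen uniformly. Its mean is $(2I+P)/3$. A variance is half the mean squared difference of two independent copies, so
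$$\operatorname{Var}\langle M,E\rangle\ge\tfrac19\,\mathbb E\langle M_1-I,E\rangle^2\ge\tfrac19\,\mathbb E\,E(Y)^2,$$
where the last step is Jensen's inequality. ∎

### A.2 Algorithm description and proof of Lemma 3.2

Let $P^\circ$ be the average of at most $N^2$ perfect matchings that cover $\mathcal E$. Apply Theorem 3.1 to
$$P'=\big(1-\tfrac1{2t}\big)P+\tfrac1{2t}P^\circ ,$$
whose positive entries are moderate. Let $\nu$ be the resulting law. Treat matrices as vectors and put $\Sigma=\mathbb E_\nu[MM^\top]$. Since $P'\ge P/2$, there is $\beta\lesssim1$ such that
$$hh^\top\preceq\beta\|h\|_{1/P}^2\,\Sigma\qquad(h\in\mathcal T).\tag{3}$$

Define the law $\nu'(m)=\nu(m)\,m^\top\Sigma^+m/\operatorname{rank}\Sigma$. Set $n_1=\lceil4\beta Lt\rceil$ and $n_2=8LN^2$. Probe draws $n_1+n_2$ independent matchings $M_k$ from the law proportional to $n_1\nu+n_2\nu'$. It plays them and returns the least-squares estimate $\tilde W$. Its expected regret is at most $n_1\Delta(P')+n_2N\lesssim t\Delta(P)+N^3$.

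We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $B$ and their sum has mean $\mu I$, then the sum dominates $\mu I/2$ except with probability $de^{-\mu/(8B)}$.

Put $\omega=n_1\nu/(n_1\nu+n_2\nu')\le1$. On the range of $\Sigma$, the matrices $\omega(M_k)\Sigma^{-1/2}M_kM_k^\top\Sigma^{-1/2}$ have norms at most $n_1N^2/n_2$, and their sum has mean $n_1I$. Hence w.h.p.
$$G:=\sum_kM_kM_k^\top\succeq n_1\Sigma/2 .$$
By (3), $h$ then lies in the range of $G$, and $h^\top G^+h\le\|h\|_{1/P}^2/(2Lt)$. The design is drawn before the observations, so $\langle h,\tilde W-W\rangle$ is sub-Gaussian with variance proxy $\sigma^2h^\top G^+h$. The claim follows. ∎

## Appendix B: Complete algorithm

Set
$$\alpha=L^{-3},\quad\kappa=\rho L,\quad s=\Big\lceil\frac{2\kappa^2n}{\alpha D}\Big\rceil,\quad b=\frac{4\rho L}{\alpha},\quad K_0=\frac{768\,b\kappa^2L}{\alpha^2}.$$
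Thus $s\lesssim\rho^2n/D$, $b\lesssim\rho$ and $K_0\lesssim\rho^3$. Write $\mathcal N(v)$ for the neighborhood of $v$ in $H$.

We use two scalar Chernoff bounds, for a sum of independent Bernoulli variables and $\mu\ge8L$. If the mean is at most $\mu$, then w.h.p. the sum is below $2\mu$. If the mean is at least $\mu$, then w.h.p. the sum is above $\mu/2$.

### B.1 Containers

**Lemma B.1.** *Suppose $D\ge\kappa/\alpha$. There is a family $\mathcal C$ of at most $e^{2\rho Ls}$ subsets of $H$, each of size at most $\alpha nD$, with the following property. For every $E\in\mathcal F_{2\rho}$ and every set $J$ of columns, there are $C\in\mathcal C$ and $J_0\subseteq J$ with $|J_0|\le s$ such that every edge $(i,j)\in H\setminus C$ with $j\in J$ satisfies*
$$|E_{ij}|\le\kappa\max\big(\{\epsilon\}\cup\{|E_{ij'}|:j'\in J_0\cap\mathcal N(i)\}\big).$$

*Proof.* Write $E_{ij}=\langle x_i,y_j\rangle$, and let $U$ be a moderate bound on the norms of vectors in $\mathbb G^{2\rho}$. If $G\succ0$, $X\succeq0$ and $X\not\preceq G$, then $\det(G+X)>2\det G$. The matrices $G$ below have dimension $2\rho$ and moderate eigenvalues throughout. Each therefore undergoes at most $\kappa-1$ such additions.

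*Choice of $J_0$.* Let $q=\lfloor\alpha D/\kappa\rfloor$, and initialize $G_i=(\epsilon/U)^2I$ for every row. Call an edge $(i,j)$ *novel* if $y_j^\top G_i^{-1}y_j>1$, that is, if $y_jy_j^\top\not\preceq G_i$. While some $j\in J$ has at least $q$ novel edges, append $j$ to $J_0$ and add $y_jy_j^\top$ to $G_i$ for each of these edges.

This stops with $|J_0|\le n\kappa/q\le s$. The final matrices $G_i$ are determined by the ordered list of pairs $(j,y_j)$ with $j\in J_0$. There are at most $(1+n|\mathbb G|^{2\rho})^s\le e^{2\rho Ls}$ such lists.

*Construction of $C$ from the $G_i$.* For every column $j$ of $H$, make $q$ passes through its edges that have not yet been selected. Start each pass with $G=U^{-2}I$. On reaching $(i,j)$, if $G_i^{-1}\not\preceq G$, select the edge and add $G_i^{-1}$ to $G$. Let $C$ be the set of all selected edges. It depends only on the list, and $|C|\le nq\kappa\le\alpha nD$.

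*Verification.* A column $j\in J$ has fewer than $q$ novel edges, so one of its passes selects no novel edge. At the end of that pass, $y_j^\top Gy_j\le1+(\kappa-1)=\kappa$. If $(i,j)\notin C$, then $G_i^{-1}\preceq G$, and therefore
$$E_{ij}^2\le(x_i^\top G_ix_i)(y_j^\top G_i^{-1}y_j)\le\kappa\,x_i^\top G_ix_i .$$
Finally, $x_i^\top G_ix_i$ is at most $\epsilon^2$ plus at most $\kappa-1$ terms $E_{ij'}^2$ with $j'\in J_0\cap\mathcal N(i)$. ∎

### B.2 Algorithm description and analysis at one scale

**Lemma B.2.** *Let $K_0\le K<D$ and $\lambda=\epsilon\sqrt K$. With at most $L+3$ $K$-queries, one can w.h.p. find a matrix $A'$ and defer at most $3L\alpha nD$ edges so that the following holds. The edges that are not deferred and satisfy $|A_e-A'_e|>(6\kappa+2)\lambda$ have a vertex cover of size $\lesssim\rho^3n/K$.*

*Proof.* A *sample* contains each edge independently with probability $\gamma=K/D$. W.h.p. it is a valid $K$-query.

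**Step 1: fit.** Query a sample, and choose any $A'\in\mathcal F_\rho$ within $\lambda$ of all the answers. Put
$$E=A-A'\in\mathcal F_{2\rho},\qquad B_x=\{e\in H:|E_e|>x\lambda\}.$$
The sample misses $B_2$. Since $|\mathcal F_\rho|\le e^{n\rho L}$, a union bound gives $|B_2|\le2n\rho L/\gamma$ w.h.p.

Say that a queried edge *tests above $x$* if its answer differs from $A'_e$ by more than $x\lambda$. Every queried edge of $B_{x+1}$ does so, and no edge outside $B_{x-1}$ does.

**Step 2: heavy rows.** Query a new sample. W.h.p. at most $4n\rho L$ of its edges test above 3. So at most $\alpha n$ rows have more than $b$ such edges. Defer all edges of these rows and delete them from $H$. W.h.p.,
$$\text{each remaining row has at most }2b/\gamma\text{ edges in }B_4.\tag{4}$$
From now on we condition on Steps 1 and 2. The sets $B_x$, the neighborhoods and the family $\mathcal C$ refer to the reduced graph.

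**Step 3: covering the mistakes.** Query a new sample $S$, and let $F_0$ be the set of its edges that test above $6\kappa+1$. Then
$$S\cap B_{6\kappa+2}\subseteq F_0\subseteq S\cap B_{6\kappa}.$$
By (4), w.h.p. each row has at most $4b$ edges in $F_0$. Start with $F=F_0$. While $|F|>64sL$, set $f=|F|$ and perform the following three operations.

(a) While there is a vertex $v$ such that more than $fD/(\alpha n)$ edges of $F$ touch $\mathcal N(v)$, defer all edges touching $\mathcal N(v)$ and remove them from $F$. This happens at most $\alpha n/D$ times, and each time defers at most $D^2$ edges.

(b) Consider the pairs $(e,j)$ where $e\in F$ has row $i(e)$, and $j\in\mathcal N(i(e))$ is a column touched by $F$. Keep each pair independently with probability $64sL/f$, and query the edges $(i(e),j)$ of the kept pairs. *Discard* column $j$ if at least $16L$ of its kept pairs test above 5. Remove the edges of discarded columns from $F$.

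(c) Defer a member of $\mathcal C$ that covers the most edges of $F$, and remove those edges from $F$.

*The query in (b) is valid.* After (a), a column occurs in at most $fD/(\alpha n)$ pairs, and a row in at most $4bfD/(\alpha n)$ pairs. So the expected number of kept pairs at a vertex is at most $256bsLD/(\alpha n)\le K_0$. W.h.p. all degrees are below $2K$.

*The set $F$ halves.* At the start of (b), let $n_x(j)$ be the number of $e\in F$ with $(i(e),j)\in B_x$. By the Chernoff bounds, w.h.p. every column touched by $F$ satisfies
$$j\text{ not discarded}\Rightarrow n_6(j)<\frac f{2s},\qquad j\text{ discarded}\Rightarrow n_4(j)>\frac f{8s}.\tag{5}$$
Apply Lemma B.1 with $J$ the set of columns touched by $F$ after (b). Since $F\subseteq B_{6\kappa}$, each $e\in F\setminus C$ has $(i(e),j')\in B_6$ for some $j'\in J_0$. By (5), there are at most $f/2$ such edges. So (c) leaves at most $f/2$ edges, and the loop runs at most $L$ times. In total, at most $(2L+1)\alpha nD$ edges are deferred.

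**Step 4: from the sample to all edges.** Fix one iteration, and draw $8sL$ independent uniform edges of $F$ as it stood at the start of (b). By (5), a discarded column has no $B_4$-edge to their rows with probability at most $e^{-L}<1/n$. So some choice of $8sL$ rows has a $B_4$-edge to every column discarded in this iteration.

Let $I$ be the union of these rows over all iterations. Let $Z$ be the set of columns joined to $I$ by an edge of $B_4$. Then $Z$ contains every discarded column, and by (4),
$$|Z|\le16sL^2b/\gamma\lesssim\rho^3n/K .$$

Let $Y$ consist of the edges deferred in Step 3, the edges touching $Z$, and the final set $F$. Then $F_0\subseteq Y$. The set $Y$ is specified by at most $\alpha Ln/D$ vertices from (a), $L$ containers, $8sL^2$ rows and $64sL$ edges. It therefore belongs to a family that is fixed before $S$ is drawn and has at most $e^\Lambda$ members, where $L\le\Lambda\lesssim\rho^3n/D$.

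By a union bound, w.h.p. $S$ meets $B_{6\kappa+2}\setminus Y'$ for every member $Y'$ for which this difference has more than $2\Lambda/\gamma$ edges. But $S\cap B_{6\kappa+2}\subseteq Y$. Hence
$$|B_{6\kappa+2}\setminus Y|\le2\Lambda/\gamma\lesssim\rho^3n/K .$$
The required cover consists of $Z$, one endpoint of each of these edges, and one endpoint of each edge of the final $F$. ∎

### B.3 Proof of Proposition 4.1

Let $K_k=2^kK_0$, and let $k^*$ be the first index with $K_{k^*}\ge D$. Run Lemma B.2 on the original graph $H$ at each scale $k<k^*$. At scale $k^*$, query all of $H$ and use the answers as the fit. Let $C$ be the union of the deferred sets, so that $|C|\le3L^2\alpha nD=3nD/L$.

At scale $k$, give each edge the interval of radius $\mu_k=(6\kappa+2)\epsilon\sqrt{K_k}$ around its fitted value. Take the least $k$ for which the intervals of index at least $k$ intersect, and let $\hat A_e$ be a point of their intersection.

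Let $k(e)\le k^*$ be the least $k$ such that all intervals of index at least $k$ contain $A_e$. Then $|\hat A_e-A_e|\le2\mu_{k(e)}$. Edges with $k(e)=0$ contribute at most
$$2\mu_0\|Q\|_1\lesssim\rho^{5/2}\epsilon\sqrt{n\|Q\|_1},$$
because $\|Q\|_1\le n$. For $k\ge1$, the edges of $H\setminus C$ with $k(e)=k$ are mistakes at scale $k-1$. By Lemma B.2, their $Q$-mass is
$$\lesssim\min\{\|Q\|_1,\rho^3n/K_k\}\le\sqrt{\rho^3n\|Q\|_1/K_k}.$$
Multiplying by $2\mu_k$ and summing over at most $L$ scales proves the claim. ∎

## Appendix C: Total-Elim algorithm

We analyze the algorithm as if every phase were completed, since stopping at time $T$ only reduces the regret. If a step cannot be carried out within its stated limits, the algorithm plays arbitrarily from then on. This happens only on failure events.

### C.1 Algorithm description and analysis of one phase

The invariant at the start of a phase is
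$$\hat\Delta(Q)\le2\Delta(Q)+g\quad\text{and}\quad\Delta(Q)\le2\hat\Delta(Q)+g\qquad(Q\in\mathcal B).\tag{6}$$

**Lemma C.1.** *Assume (6), with $g\le N$ and $t\ge1$ both moderate. With expected regret $\lesssim tg+N^3$, one can compute $\hat W'$ such that w.h.p.*
$$|\langle Q-Q',\hat W'-W\rangle|\lesssim r^{5/2}\sigma N/\sqrt t\qquad\text{for all }Q,Q'\in\mathcal K .$$

*Proof.* By linear programming duality, $\hat\Delta(Q)=\langle c,Q\rangle$ on $\mathcal B$ for some known $c\ge0$. Let $\mathcal R$ be the set of unsettled edges, initially $\mathcal E$. We repeat Steps 1 to 4, and call each repetition a *level*.

**Step 1: design.** Put $d=|\mathcal R|$, and let $P$ maximize $\sum_{e\in\mathcal R}\log P_e$ over $\mathcal K$. First-order optimality gives
$$\sum_{e\in\mathcal R}Q_e/P_e\le d\qquad(Q\in\mathcal K).\tag{7}$$
By (6), $\hat\Delta\le3N$. So $\mathcal K$ contains the mixture that gives weight $g/N$ to $P^\circ$ and the rest to a maximizer of $\hat W$. Thus the maximum is finite, and (7) gives $P_e\ge g/N^5$ on $\mathcal R$. If $d<2LN$, go to Step 5.

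At least half of the edges of $\mathcal R$ satisfy $c_eP_e\le6g/d$. Among them, there are $d'\ge d/(2L)\ge N$ edges with $p\le P_e<2p$, for some moderate $p$. Keep these edges. Set $D=\lceil d'/N\rceil$, so that $d'\le ND\le2d'$.

**Step 2: expansion.** Split each vertex into $\lceil\deg/D\rceil$ copies of degree at most $D$. Each side then has at most $n=2N$ vertices.

Suppose a component has a set $X$ of at most half its vertices with fewer than $D|X|/L$ boundary edges. Delete those edges, charge them to the vertices of $X$, and repeat. A vertex is charged at most $\log_2(4N)$ times, so at most $4ND\log_2(4N)/L\le d'/2$ edges are deleted. Call the remaining graph $H$. It has two properties.

(E1) For each $S\subseteq H$ with degrees at most $2K$, some $\psi\in\mathbb R^H$ has the same vertex sums as $\mathbf 1_S$ and satisfies $\|\psi\|_\infty\le2KL/D$.

To see this, orient edges from rows to columns, so that vertex sums become flow demands. Across a cut of a component with smaller side $X$, the net demand is at most $2K|X|$, and there are at least $D|X|/L$ edges. The max-flow min-cut theorem gives $\psi$.

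(E2) Let $\pi^e\in\mathbb R^H$ have minimum Euclidean norm among vectors with the same vertex sums as $\mathbf 1_e$. Then $\|\pi^e\|_2^2\le4L^2/D$.

Indeed, $\|\pi^e\|_2^2$ is an effective resistance, so it is at most $2/\lambda_2$, where $\lambda_2$ is the Laplacian spectral gap of the component. Cheeger's inequality states that $\lambda_2\ge\theta^2/(2D)$ for edge expansion $\theta$ and degrees at most $D$ (Mohar, 1989). Here $\theta\ge D/L$.

**Step 3: answering queries.** For $e\in H$, put $A_e=\langle\mathbf 1_e-\pi^e,W\rangle$. The vector $\pi^e$ is the orthogonal projection of $\mathbf 1_e$ on the potentials of $H$. So $A$ is $W$ minus a potential of $H$, and is the restriction to $H$ of a matrix of rank at most $\rho=r+2$.

This potential has Euclidean norm at most $N$ on $H$. Setting one vertex value to zero in each component bounds all its vertex values by $4N^2$. The singular value decomposition gives factors of $W$ with entries at most $\sqrt N$ in absolute value. Put
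$$\epsilon=6\sigma L/\sqrt{tpD}.$$
Rounding the factors to a known grid $\mathbb G$ as in Section 4 gives a member of $\mathcal F_\rho$ within $\epsilon/6$ of $A$ on $H$.

Given a $K$-query $S$, take $\psi$ from (E1) and define, on the original graph,
$$P^S=P+\frac{pD}{4KL}(\mathbf 1_S-\psi).$$
Its row and column sums equal 1, and $P^S\ge\frac12P+\frac{pD}{4KL}\mathbf 1_S$. Hence $P^S\in\mathcal B$. Since $|S|\le4KN$ and $c_e\le6g/(dp)$ on $H$,
$$\hat\Delta(P^S)\le\tfrac32\hat\Delta(P)+\frac{6gND}{dL}\le17g .$$
By (6), $\Delta(P^S)\le35g$.

Call $\mathrm{Probe}(P^S,t)$ and answer $\langle\mathbf 1_e-\pi^e,\tilde W\rangle$ for each $e\in S$. We have $\mathbf 1_e-\pi^e\in\mathcal T$, and by (E2),
$$\|\mathbf 1_e-\pi^e\|_{1/P^S}^2\le\frac{8KL}{pD}+\frac{16L^2}{pD}\le\frac{25KL^2}{pD}.$$
So w.h.p. every answer is within $\frac56\epsilon\sqrt K$ of $A_e$, and is a valid answer for the rounded matrix. Formally, we apply Proposition 4.1 to a coupled run in which invalid answers are replaced by exact ones. The two runs agree w.h.p.

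**Step 4: completion.** Run Complete on $H$ and settle the edges of $H\setminus C$. As $|C|\le12d'/L\le d'/4$, at least $d'/4\ge d/(8L)$ edges are settled. Hence there are at most $8L^2$ levels.

For $Q\in\mathcal K$, let $Q_H$ be its restriction to $H$. By (7), $\|Q_H\|_1\le2pd$. Since $d\le2LND$,
$$\epsilon\|Q_H\|_1\le\epsilon\sqrt{n\|Q_H\|_1}\lesssim\sigma\sqrt{\frac{Nd}{tD}}\lesssim\frac{\sigma N}{\sqrt t}.\tag{8}$$
Proposition 4.1 and the rounding bound now give, for all $Q\in\mathcal K$,
$$\sum_{e\in H\setminus C}Q_e|\hat A_e-A_e|\lesssim r^{5/2}\sigma N/\sqrt t.\tag{9}$$

**Step 5: merging.** Each level has subtracted its own potential, and we must pass to a common one. A settled edge keeps the values $\pi^e$, $A_e$ and $\hat A_e$ of the level that settled it. For an edge that is still unsettled, put $\pi^e=\mathbf 1_e$ and $A_e=\hat A_e=0$.

Let $\bar P\in\mathcal K$ be the average of all designs from Step 1, including the last. It is positive on $\mathcal E$. Let $\bar\pi^e$ minimize $\|\cdot\|_{1/\bar P}$ among matrices with the same row and column sums as $\mathbf 1_e$, and put
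$$W^\circ_e=\langle\mathbf 1_e-\bar\pi^e,W\rangle=A_e+\langle\pi^e-\bar\pi^e,W\rangle .$$
The minimizer is a linear function of the prescribed sums. So $\sum_e(Q_e-Q'_e)\bar\pi^e=0$, and $\langle Q-Q',W^\circ\rangle=\langle Q-Q',W\rangle$ for all $Q,Q'\in\mathcal B$.

Call $\mathrm{Probe}(\bar P,t)$ and return
$$\hat W'_e=\hat A_e+\langle\pi^e-\bar\pi^e,\tilde W\rangle .$$
We have $\pi^e-\bar\pi^e\in\mathcal T$, and Pythagoras' theorem gives $\|\pi^e-\bar\pi^e\|_{1/\bar P}\le\|\pi^e\|_{1/\bar P}$.

For a settled edge, (E2) shows that the second term of $\hat W'_e$ has error $\lesssim\epsilon$, with the $\epsilon$ of its level. These errors are controlled by (8). For an unsettled edge, the error is $\lesssim\sigma/\sqrt{tP_e}$, where $P$ is the last design. By Cauchy–Schwarz and (7),
$$\sum_{e\in\mathcal R}Q_e/\sqrt{P_e}\le\sqrt{Nd}\lesssim N .$$
Combining these bounds with (9) over all levels yields
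$$\sum_eQ_e|\hat W'_e-W^\circ_e|\lesssim r^{5/2}\sigma N/\sqrt t\qquad(Q\in\mathcal K),$$
which proves the accuracy claim. There are $\lesssim1$ calls to Probe, each at a point of gap at most $35g$. This proves the regret claim. ∎

### C.2 Proof of the upper bound

The invariant (6) holds for $\hat W=0$ and $g=N$. In each phase, apply Lemma C.1 with $t\lesssim r^5\sigma^2N^2/g^2$ large enough that the error is at most $g/8$.

By (6), $\mathcal K$ contains every point of gap at most $g$. For any $Q\in\mathcal B$, it therefore contains both $m^*$ and $m^*+\frac g{g+\Delta(Q)}(Q-m^*)$. Hence
$$|\langle m^*-Q,\hat W'\rangle-\Delta(Q)|\le(g+\Delta(Q))/8 .$$
Let $\hat\Delta'$ be the gap function of $\hat W'$. The last display gives $0\le\hat\Delta'(m^*)\le g/8$, and then
$$\tfrac78\Delta(Q)-\tfrac g8\le\hat\Delta'(Q)\le\tfrac98\Delta(Q)+\tfrac g4 .$$
This implies (6) with $g/2$ in place of $g$.

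Let $g^*=r^{5/2}\sigma N/\sqrt T$. There are at most $L$ phases, each with $g>g^*$. A phase that starts from (6) has expected regret $\lesssim r^5\sigma^2N^2/g^*+N^3$. By (6), the final matching has gap at most $g^*$, so it costs at most $Tg^*$. The failure events have total probability at most $1/T$ and contribute at most $N$. Adding these terms proves Theorem 5.1. ∎

### C.3 Proof of the lower bound

Both cases use the standard change-of-measure method.

**Rank $r\ge2$.** Let $N'=r\lfloor N/r\rfloor\ge N/2$ and $\varepsilon=\min\{1,\frac\sigma4\sqrt{r/T}\}$. Divide $N'$ rows equally among $r$ types, and give $N'$ columns independent uniform types. Let $W_{ij}=\varepsilon$ if $i$ and $j$ have the same type, and $W_{ij}=0$ otherwise. This matrix has rank at most $r$.

Group the typed columns in blocks of $r$, and give each block one row of each type. Each distinct type present in a block earns $\varepsilon$. So the expected optimal value is at least
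$$\varepsilon N'\big(1-(1-1/r)^r\big)\ge\varepsilon N'(1/r+1/4).$$

Fix a typed column $j$ and the types of all other columns. Let $T_a$ count the steps at which $j$ is matched to a row of type $a$. Let $\mathbb P_a$ be the law of the interaction when $j$ has type $a$, and $\mathbb P_0$ its law when column $j$ is zero. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_a)=\varepsilon^2\mathbb E_0[T_a]/(2\sigma^2)$. By Pinsker's and Jensen's inequalities,
$$\frac1r\sum_a\mathbb E_a[T_a]\le\frac Tr+\frac{\varepsilon T}{2\sigma}\sqrt{\frac Tr}\le\frac Tr+\frac T8 .$$
Summing over $j$, the average regret is at least $\varepsilon N'T/8\ge\varepsilon NT/16$.

**Rank 1, in both graphs.** Divide the $2N$ vertices into two sides of size $N$. Within each side, form $\lfloor N/2\rfloor$ pairs of *twins*. Give twins opposite signs $s_i$, uniformly and independently across pairs, and give any leftover vertex the sign $+1$. Let $W_{ij}=u_iu_j$, where
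$$u_i=(1+\delta s_i)/2,\qquad\delta^2=\min\{1,\sigma/\sqrt T\}.$$

A perfect matching has value $\frac{\delta^2}4\sum_{(i,j)\in m}s_is_j$ plus a constant that does not depend on the signs. Some matching across the two sides joins only equal signs. So the gap of a matching is $\delta^2/2$ times its number of pairs with opposite signs.

Flipping one pair of twins changes any total by at most $\delta^2$. By Pinsker's inequality, it changes the law of the interaction by at most $1/2$ in total variation. In any fixed matching, a twin disagrees with its partner under at least one of the two assignments. So at each step, each twin disagrees with its partner with probability at least $1/4$. There are at least $N$ twins, so the average regret is at least $\delta^2NT/16$. ∎

## Appendix D: Total-Elim-Mono algorithm

### D.1 Proof of Lemma 5.3

Take $x<y$, both different from every $u_i$. Let $n_m(x,y)$ be the number of pairs of $m$ that *straddle* $[x,y]$, meaning that one value is below $x$ and the other is above $y$. Since $2u_iu_j=u_i^2+u_j^2-(u_i-u_j)^2$,
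$$\langle m,W\rangle=\tfrac12\sum_iu_i^2-\iint_{x<y}n_m(x,y)\,dx\,dy .$$
It suffices to prove $\mathbb E[n_{m'}]\le(n_m+n_{m^*})/2$ pointwise.

By the rearrangement inequality, we may take $m'$ to match the two sides in sorted order. Let $F_1(x)$ and $F_2(x)$ count the left and right values below $x$. Then
$$n_{m'}=(F_1(x)-F_2(y))_++(F_2(x)-F_1(y))_+ .$$
A straddling pair of $m$ adds a fair sign to the first difference and the opposite sign to the second. Every other pair adds $0$ or $-1$ to each difference. Hence $n_{m'}\le|S|$, where $S$ is a sum of $k=n_m(x,y)$ independent signs.

If $k\ne1$, then $\mathbb E|S|\le k/2$. This is immediate for $k=0,2,3$, and follows from $\mathbb E|S|\le\sqrt k$ for $k\ge4$.

Suppose $k=1$ and no value lies in $(x,y)$. Then an odd number of values lie below $x$, so $n_{m^*}\ge1$, and the inequality holds.

Suppose finally that $k=1$ and some value lies in $(x,y)$. The pair containing it does not straddle, so its orientation is independent of $S$. For either difference, at least one of its two orientations contributes $-1$. Thus $n_{m'}=0$ with probability at least $1/2$, and $\mathbb E[n_{m'}]\le1/2$. ∎

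### D.2 Proof of the upper bound

Each split is a bipartite instance of rank at most 1. The first $T$ steps meet $O(\log(3T))$ epochs, each of length at most $2T$. Let $B$ be the bound of Theorem 5.1 for $r=1$ and horizon $2T$, and put $\delta_k=\mathbb E[\Delta(m^{(k)})]$.

The expected regret of the complete epoch $k$ is $T_k\delta_k$. By Lemma 5.3 and Theorem 5.1,
$$\delta_k\le\tfrac12\delta_{k-1}+B/T_k .$$
So $a_k=(3/2)^k\delta_k$ satisfies $a_0\le N$ and $a_k\le\frac34a_{k-1}+B$. It follows that $a_k\le N+4B$, and $T_k\delta_k\le2N+8B$. Summing over the epochs proves Theorem 5.4. ∎
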